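\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\lfdr}{\ell\mathrm{FDR}}
\newcommand{\hl}{\widehat{\ell\mathrm{FDR}}}
\newcommand{\hth}{\hat\theta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact convergence rates of the iterative kernel estimators of the alternative density in multiple testing. Consequences for local false discovery rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

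\begin{document}
\maketitle

\begin{abstract}
We consider $p$-values drawn from a mixture of the uniform distribution and an unknown density $f$. The \texttt{kerfdr} algorithm and the maximum smoothed likelihood algorithm estimate $f$ by iterating a weighted kernel estimator. Whether their outputs converge to $f$, and how fast, has remained open, and a non-iterative estimator with the classical rate has served as a proxy. We answer both questions and show that the proxy is misleading. Both algorithms are consistent for every almost everywhere continuous $f$, and they control the false discovery rate asymptotically. Over a H\"older class of order $\beta\le2$, however, their uniform error with bandwidth $h$ has exact order $h^{2\beta/(\beta+2)}+\{\log n/(nh)\}^{1/2}$. Their best rate is thus $(\log n/n)^{2\beta/(5\beta+2)}$, polynomially slower than the classical one, even with an oracle choice of the bandwidth and of the proportion of true nulls. The loss arises at the zeros of $f$, and the normalisation step spreads it: for every smooth $f$ with a zero, the rate $n^{-2/5}$ is also missed on each interval where $f$ is positive. Changing one denominator restores the classical rate on these intervals and yields asymptotically normal estimators.
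\end{abstract}

\noindent{\it Key words and phrases: Comparison principle; false discovery rate; kernel estimation; local false discovery rate; maximum smoothed likelihood; multiple testing; semiparametric mixture model.}

\section{Introduction}

In the two-group model of multiple testing, each of $n$ null hypotheses is true with probability $\theta$, independently of the others, and the $p$-values $X_1,\dots,X_n$ form a sample from the density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
Here $f$ is the unknown density of a $p$-value under the alternative. The pair $(\theta,f)$ is usually identified by requiring that $\inf f=0$. The false discovery rate ($\FDR$) of \cite{BH} is the expected fraction of true nulls among the rejected hypotheses. Its local version \citep{Efron} is the posterior probability
\[
\lfdr(x)=\pr(\text{the $i$-th null is true}\mid X_i=x)=\theta/g(x).
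\]
Estimators of $\theta$ and $f$ thus give a measure of evidence for each hypothesis, and from it a testing procedure \citep{Robin,SunCai}.

Given a preliminary estimator $\hth$, \cite{Robin} proposed to estimate $f$ by a kernel estimator in which each $X_i$ is weighted by its current posterior probability of coming from $f$, and to iterate. This is the \texttt{kerfdr} algorithm \citep[see also][]{Guedj}. \cite{NM} introduced a maximum smoothed likelihood variant, \texttt{msl}, built on the nonlinear smoothing used by \cite{Egg} and \cite{Levine}. They pointed out that nothing was known about \texttt{kerfdr} as $n\to\infty$, because the weights are defined only through the iteration. They therefore studied a direct estimator with explicit weights, obtained the pointwise rate $n^{-\beta/(2\beta+1)}$ for H\"older densities of order $\beta$, and offered this as a theoretical validation of \texttt{kerfdr}. They expected the iterative procedures to be the more accurate ones.

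Later work has left this question open. \cite{Chagny} constructed an adaptive direct estimator. \cite{Shen} proved descent and convergence properties of a smoothed likelihood algorithm for mixtures with one known component. Upper bounds on the error of smoothed likelihood estimators exist in two other models: mixtures with known proportions that vary among observations \citep{Yu}, and multivariate mixtures of product densities whose logarithms have bounded second derivatives \citep{DuRoy}. These bounds rest on the likelihood criterion, which \texttt{kerfdr} does not optimise. We know of no consistency theorem for \texttt{kerfdr}, and of no exact rate for either algorithm.

The first part of this work treats the two algorithms themselves. We prove that they are consistent, and we find the exact order of their error as a function of the bandwidth. It is not that of the direct estimator. For $\beta=2$ and the usual bandwidth $h\asymp n^{-1/5}$, the error at a nondegenerate zero of $f$ has order $n^{-1/5}$ instead of $n^{-2/5}$, and no tuning brings the uniform error below $(\log n/n)^{1/3}$. The second part concerns multiple testing. We obtain asymptotic control of the $\FDR$. We then show that the error made at the zeros of $f$ also reaches the region where hypotheses are rejected, and we give a modification that prevents this.

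Our method is to read the fixed point equation as a nonlocal logistic equation with random coefficients, and to compare its solution with explicit sub- and supersolutions. Deterministic equations of this type, and their limits as the range of the kernel shrinks, are studied in population dynamics by \cite{BCV} and \cite{Brasseur}. Our supersolution is modelled on the blow-up barriers of \cite{Keller} and \cite{Osserman}. The main technical result is a quantitative local inequality, Proposition~\ref{prop:local}, which holds for the empirical equation and for nonlinear smoothing.

Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:results} states their consistency and exact rates, and Section~\ref{sec:lfdr} deals with false discovery rates. Proofs are given in Section~\ref{sec:proofs}, with the more technical ones in Appendix~\ref{sec:app}.

\section{Iterative procedures to estimate the density $f$}\label{sec:algo}

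\subsection{The two algorithms}

Fix $\delta\in(0,1/10)$, as small as desired, and any sequence $\bar h_n\to0$. The following assumptions are in force throughout.

\paragraph*{(A1)} The kernel $K$ is a symmetric Lipschitz density on $\R$, positive on $(-1,1)$ and zero elsewhere, and $K'$ has bounded variation.
\paragraph*{(A2)} Both $\theta$ and $\hth$ lie in $[\delta,1-\delta]$.
\paragraph*{(A3)} The bandwidth $h$, which may depend on the data, lies in $\mathcal H_n=[n^{\delta-1},\bar h_n]$.

\medskip
The triangular, Epanechnikov and biweight kernels satisfy (A1). Put $K_h=h^{-1}K(\cdot/h)$. An observation at $y$ contributes a function $k(\cdot,y)$ to the estimator. As in \cite{NM}, we take
\[
k(x,y)=K_h(x-y)\ \text{ for \texttt{kerfdr}},\qquad
k(x,y)=\frac{K_h(x-y)}{\int_0^1K_h(u-y)du}\ \text{ for \texttt{msl}}.
\]
For either algorithm we also allow the standard boundary correction by reflection,
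\begin{equation}\label{eq:refl}
k(x,y)=K_h(x-y)+K_h(x+y)+K_h(2-x-y).
\end{equation}
Unless otherwise stated, each result covers all four procedures.

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. For positive weights $\eta=(\eta(X_i))_{i\le n}$ and a positive function $w$, set
\[
\bar\eta=\int\eta\,dP_n,\qquad
\cS\eta(x)=\int k(x,y)\eta(y)\,dP_n(y),\qquad
\cN w(y)=\exp\int_0^1k(x,y)\log w(x)\,dx .
\]
Let $\cM$ be the identity for \texttt{kerfdr}, and $\cM=\cN$ for \texttt{msl}. Starting from weights $\omega^{(0)}\in(0,1]^n$, the algorithms repeat
\begin{equation}\label{eq:iter}
\hat f^{(j)}=\frac{\cS\omega^{(j-1)}}{\bar\omega^{(j-1)}},\qquad
\omega^{(j)}=\frac{(1-\hth)\,\cM\hat f^{(j)}}{\hth+(1-\hth)\,\cM\hat f^{(j)}} .
\end{equation}

\subsection{The fixed point equation}

\begin{prop}\label{prop:exist}
Assume that each subinterval of $[0,1]$ of length $h/4$ contains an observation. Then \eqref{eq:iter} has a unique fixed point $\omega\in(0,1)^n$, and $\omega^{(j)}\to\omega$ from every starting point.
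\end{prop}

Convergence of the \texttt{kerfdr} iteration is due to \cite{Robin}. Appendix~\ref{app:exist} gives a proof, by the standard route of Brouwer's theorem and Hilbert's projective metric, that covers \texttt{msl} and compactly supported kernels.

Our object of study is $\hat f=\lim_j\hat f^{(j)}$, together with $\hl=\hth/\{\hth+(1-\hth)\hat f\}$. The assumption of Proposition~\ref{prop:exist} holds almost surely for large $n$, and we set $\hat f=1$ when it fails.

The operator $\cA=\cM\cS$ is order preserving and homogeneous of degree one. In terms of it, the fixed point satisfies, at every observation,
\begin{equation}\label{eq:fp}
(1-\omega)\,\cA\omega=t\,\omega,
\end{equation}
where the random level $t$ is given by
\begin{equation}\label{eq:t}
t=\hth\,\bar\omega/(1-\hth).
\end{equation}
With $w=\cS\omega$, the two estimators are
\begin{equation}\label{eq:est}
\hat f=\frac{\hth}{1-\hth}\,\frac wt,\qquad \hl=\frac t{t+w}.
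\end{equation}

\section{Statistical properties of the algorithms}\label{sec:results}

\subsection{Consistency}

Common estimators of $\theta$, such as that of \cite{Storey} with a fixed tuning parameter, have a limit $\vartheta\ge\theta$. We therefore allow an arbitrary limit $\vartheta$. Let $t_\vartheta$ be the unique solution of
\begin{equation}\label{eq:tlim}
\int_0^1(g-t_\vartheta)_+=t_\vartheta(1-\vartheta)/\vartheta,
\end{equation}
and let $f_\vartheta$ be the density proportional to $(g-t_\vartheta)_+$. The left-hand side of \eqref{eq:tlim} is at least $1-t_\vartheta$, so that $t_\vartheta\ge\vartheta$. Also $t_\theta=\theta$ and $f_\theta=f$.

\begin{thm}\label{thm:cons}
Assume that $f$ is continuous almost everywhere and that $\hth\to\vartheta$ almost surely. Then, almost surely, $\hat f\to f_\vartheta$ in $\mathbb L_1([0,1])$ and at every continuity point of $f$ in $(0,1)$, and
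\[
\frac1n\sum_{i=1}^n\Big|\hl(X_i)-\min\Big\{1,\frac{t_\vartheta}{g(X_i)}\Big\}\Big|\longrightarrow0 .
\]
In particular, $\hat f$ and $\hl$ are consistent whenever $\hth$ is.
\end{thm}

The density need not be bounded. All monotone densities are covered, including those that arise from Gaussian test statistics.

\subsection{Exact rate of convergence}

\begin{defi}
For $0<\beta\le2$ and $L>0$, let $l=0$ if $\beta\le1$ and $l=1$ otherwise. The class $\Sigma(\beta,L)$ consists of the densities $f$ on $[0,1]$ with $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$ for all $x,y$.
\end{defi}

The restriction $\beta\le2$ is the usual one for nonnegative kernels. Our lower bound holds for every fixed density of the class that has a zero of the following kind. Such densities exist when $L$ is large enough.

\paragraph*{(B)} There is $x_0\in(0,1)$ with $f(x_0)=0$ and $\liminf_{y\to x_0}f(y)/|y-x_0|^\beta>0$.

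\medskip
Write $\|\cdot\|_I$ for the supremum norm on $I$, and define
\[
r_n(h)=h^{2\beta/(\beta+2)}+\Big(\frac{\log n}{nh}\Big)^{1/2}.
\]

\begin{thm}\label{thm:rate}
Let $f\in\Sigma(\beta,L)$ and let $I\subset(0,1)$ be a compact interval.
\begin{itemize}
\item[i)] There are constants $C$ and $n_0$, not depending on $(\theta,f)$, such that for $n\ge n_0$, with probability at least $1-n^{-4}$,
\[
\|\hat f-f\|_I\le C\{r_n(h)+|\hth-\theta|\}\quad\text{for all }h\in\mathcal H_n\text{ and }\hth\in[\delta,1-\delta].
\]
\item[ii)] If {\rm(B)} holds with $x_0$ interior to $I$, there is $c>0$ such that, with probability tending to one,
\[
\|\hat f-f\|_I\ge c\,r_n(h)\quad\text{for all }h\in\mathcal H_n\text{ and }\hth\in[\delta,1-\delta].
\]
\end{itemize}
Both statements also hold for $\|\hl-\lfdr\|_I$.
\end{thm}

The two terms of $r_n(h)$ are equal at
\[
h_n^*=\Big(\frac{\log n}n\Big)^{\frac{\beta+2}{5\beta+2}},\qquad\text{where}\qquad
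r_n(h_n^*)=2\Big(\frac{\log n}n\Big)^{\frac{2\beta}{5\beta+2}} .
\]
This is the exact rate of the optimally tuned algorithms. It is polynomially slower than the rate $(\log n/n)^{\beta/(2\beta+1)}$ obtained, for known $\theta$, by inserting an ordinary kernel estimator of $g$ in \eqref{eq:model}. Since the lower bound is simultaneous in $(h,\hth)$, it applies even if these are chosen with knowledge of $f$.

The same gap appears in the pointwise quadratic risk, which is the loss used by \cite{NM}. The condition on $\hth$ below follows from the one in their Corollary~1.

\begin{cor}\label{cor:risk}
In the setting of Theorem~\ref{thm:rate} ii), let $h$ be nonrandom and assume that $\esp|\hth-\theta|^2=O(n^{-2\beta/(2\beta+1)})$. Then for large $n$,
\[
c\,\frac{r_n(h)^2}{\log n}\le\sup_{x\in I}\esp|\hat f(x)-f(x)|^2\le C\,r_n(h)^2 .
\]
If $h\ge h_n^*$, then $\esp|\hat f(x_0)-f(x_0)|^2\asymp h^{4\beta/(\beta+2)}$. In particular, for $h\asymp n^{-1/(2\beta+1)}$,
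\[
\esp|\hat f(x_0)-f(x_0)|^2\asymp n^{-\frac{2\beta}{2\beta+1}\cdot\frac2{\beta+2}} .
\]
\end{cor}

The exponent can be explained as follows. Theorem~\ref{thm:clt} below shows that the iteration inflates the bandwidth at $x$ to about $h/\sqrt{1-\lfdr(x)}$. At distance $\rho$ from a zero of order $\beta$, this is $h\rho^{-\beta/2}$, which exceeds $\rho$ when $\rho<h^{2/(\beta+2)}$. The estimator cannot resolve $f$ within that distance, and it fills in the zero up to height $\rho^\beta=h^{2\beta/(\beta+2)}$.

\begin{rem}
These are asymptotic statements about the algorithms run to convergence. They do not contradict the good performance of \texttt{msl} at moderate sample sizes reported by \cite{NM}. We have not tried to remove the factor $\log n$ from the first display of Corollary~\ref{cor:risk}.
\end{rem}

\section{Estimation of false discovery rates}\label{sec:lfdr}

\subsection{Asymptotic control}

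Following \cite{SunCai}, rank the hypotheses by increasing $\hl(X_i)$, and reject the longest initial segment $\mathcal R$ over which the mean of $\hl(X_i)$ is at most $\alpha\in(0,1)$.

\begin{cor}\label{cor:fdr}
In the setting of Theorem~\ref{thm:cons}, assume that $\vartheta\ge\theta$ and $\pr\{t_\vartheta/g(X_1)<\alpha\}>0$. Then $\limsup\FDR\le\alpha$. If $\vartheta=\theta>\alpha$, then $\FDR\to\alpha$.
\end{cor}

\subsection{The error away from the zeros of $f$}

At a zero of $f$ the local false discovery rate equals one and nothing is rejected. One might therefore hope that Theorem~\ref{thm:rate} is harmless for testing. However, the weight that accumulates near the zeros raises the level $t$ in \eqref{eq:t}, and this biases the estimators everywhere. We state this for the reflected kernel, so as to separate it from ordinary boundary bias. Beyond smoothness, the only assumption on $f$ is the identifiability condition.

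\begin{thm}\label{thm:spread}
Consider either algorithm with the kernel \eqref{eq:refl} and a nonrandom $h$. Let $f\in\Sigma(2,L)$ satisfy $\min f=0$, and assume that $\hth-\theta=O_\pr(n^{-2/5})$. Let $I\subset(0,1)$ be a compact interval of positive length on which $f>0$. There are constants $c,C_*>0$ such that the following hold.
\begin{itemize}
\item[i)] If $h\ge C_*(n\log n)^{-1/5}$, then with probability tending to one,
\[
\inf_I(\hl-\lfdr)\ge c\,h^2\log^2(1/h)\quad\text{and}\quad\inf_I(f-\hat f)\ge c\,h^2\log^2(1/h).
\]
\item[ii)] If $h\asymp n^{-1/5}$ and some zero $x_0\in[0,1]$ satisfies $\liminf_{y\to x_0}f(y)/(y-x_0)^2>0$, both lower bounds improve to $c\,n^{-3/10}$.
\item[iii)] For every sequence of bandwidths, $n^{4/5}\sup_{x\in I}\esp|\hat f(x)-f(x)|^2\to\infty$.
\end{itemize}
\end{thm}

\subsection{A modified procedure}

In \eqref{eq:iter}, replace the denominator $\bar\omega^{(j-1)}$ by $1-\hth$. The fixed point then satisfies \eqref{eq:fp} and \eqref{eq:est} with $t=\hth$. Denote the resulting estimators by $\hat f^\circ$ and $\hl^\circ$. The function $\hat f^\circ$ is positive, but its integral is no longer forced to equal one.

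Put $\tilde K=K$ for \texttt{kerfdr} and $\tilde K=K*K$ for \texttt{msl}, and let
\[
W_q=(1-q)\sum_{j\ge0}q^j\,\tilde K^{*j}*K,\qquad0<q<1 .
\]

\begin{thm}\label{thm:clt}
Let $f\in\Sigma(\beta,L)$. For large $n$, with probability at least $1-n^{-4}$, the modified iteration converges to a unique positive fixed point from every starting point. Assume further that $h$ is nonrandom and that $\hth\to\theta$ in probability. If $x\in(0,1)$, $f(x)>0$ and $q=\lfdr(x)$, then
\begin{align*}
\hat f^\circ(x)-f(x)={}&\frac1{(1-\theta)h}\int W_q\Big(\frac{x-y}h\Big)\,d(P_n-P)(y)\\
&+O_\pr(h^\beta+|\hth-\theta|)+o_\pr\big((nh)^{-1/2}\big).
\end{align*}
Hence $\hat f^\circ(x)$ and $\hl^\circ(x)$ converge at rate $n^{-\beta/(2\beta+1)}$ if $\hth$ does and $h\asymp n^{-1/(2\beta+1)}$. If $\sqrt{nh}\,(h^\beta+|\hth-\theta|)\to0$ in probability, then
\[
\sqrt{nh}\,\{\hl^\circ(x)-\lfdr(x)\}\xrightarrow{\ d\ }N\Big(0,\ \frac{q^2}{g(x)}\int W_q^2\Big).
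\]
\end{thm}

Thus $W_q$ is an equivalent kernel in the sense of \cite{Silverman}. Its variance is that of $K$ multiplied by $1/(1-q)$ for \texttt{kerfdr}, and by $(1+q)/(1-q)$ for \texttt{msl}. The modification does not help at the zeros themselves: Theorem~\ref{thm:rate} also holds for $\hat f^\circ$, with the same proof.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $h$ or $\hth$. We write $[x\pm\rho]=[x-\rho,x+\rho]$ and
\[
\Delta=\Big(\frac{\log n}{nh}\Big)^{1/2},\quad d(x)=\min(x,1-x),\quad g_s=\max(g,s),\quad\tau_s=1-\frac s{g_s},\quad\tau=\tau_\theta .
\]
By (A3), $\Delta\to0$ uniformly in $h$. The next lemma is proved in Appendix~\ref{app:event}.

\begin{lem}\label{lem:event}
There is an event $\Omega_n$ of probability at least $1-n^{-4}$ on which the following hold, for all $h\in\mathcal H_n$ and all intervals $J\subset[0,1]$. First, $|P_n(J)-P(J)|\le C(\log n/n)^{1/2}$, and
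\begin{equation}\label{eq:mass}
\delta|J|/2\le P_n(J)\le2P(J)\qquad\text{if }|J|\ge h/8 .
\end{equation}
Second, if $g\le G$ on $[x\pm h]$, then $|P_n(J)-P(J)|\le C_Gh\Delta$ for $J\subset[x\pm h]$, and every Lipschitz function $\eta$ on $[x\pm h]$ satisfies
\begin{equation}\label{eq:noise}
\Big|\int K_h(x-y)\eta(y)\,d(P_n-P)(y)\Big|\le C_G\,\Delta\sup_{[x\pm h]}(|\eta|+h|\eta'|).
\end{equation}
The last bound also holds with $hK_h'$ in place of $K_h$.
\end{lem}

We use three properties of $k$. It satisfies $K_h(x-y)\le k(x,y)\le C/h$ and vanishes for $|x-y|\ge h$. If $[y\pm3h]\subset[0,1]$, then $\cA\eta(y)$ involves only the uncorrected kernel $K_h$ and the values of $\eta$ on $[y\pm2h]$. Finally, for \texttt{msl}, the density $k(\cdot,y)$ has mean at most $y$ if $y\ge h$, and at least $y$ if $y\le1-h$.

For the kernel \eqref{eq:refl}, we may extend $g$, $P_n$ and $\omega$ to $\R$ so that they are even and $2$-periodic. Equation \eqref{eq:fp} then holds on $\R$ with the uncorrected kernel, and \eqref{eq:mass} and \eqref{eq:noise} remain valid. We call this the \emph{periodic setting}.

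\begin{lem}\label{lem:comp}
Let $\omega\in(0,1)^n$ solve \eqref{eq:fp} for some $t>0$, and let $\eta>0$.
\begin{itemize}
\item[i)] If at each observation $\eta\ge\omega$ or $(1-\eta)\cA\eta\le t\eta$, then $\eta\ge\omega$ at all observations.
\item[ii)] If at each observation $\eta\le\omega$ or $(1-\eta)\cA\eta\ge t\eta$, then $\eta\le\omega$ at all observations.
\end{itemize}
In the periodic setting the same is true, provided the conclusion holds outside a bounded set.
\end{lem}

\begin{proof}
Suppose that $m=\max\omega/\eta>1$. Then $\cA\omega\le m\cA\eta$, and at an observation where the maximum is reached,
\[
t\omega=(1-\omega)\cA\omega<(1-\eta)\,m\,\cA\eta\le tm\eta=t\omega .
\]
This contradiction proves i). For ii), if $m=\max\eta/\omega>1$, we obtain in the same way $t\eta\le(1-\eta)\cA\eta<(1-\omega)m\cA\omega=t\eta$.
\end{proof}

\subsection{A local inequality}

\begin{prop}\label{prop:local}
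Let $G\ge2$. There is a constant $C=C(K,\delta,G)$ such that the following holds on $\Omega_n$. Let $\omega\in(0,1)^n$ solve \eqref{eq:fp} for some $t>0$, and let $s\in[\delta^2/2,G]$. Let $x$ be an observation, and let $\rho>0$ be such that $[x\pm\rho]\subset[0,1]$ and $g\le G$ on $[x\pm\rho]$. Put
\[
\eps=\min_{a\text{ affine}}\|g_s-a\|_{[x\pm\rho]}+\frac{h^2}{\rho^2}+\Delta .
\]
Then
\[
\omega(x)\le\tau_s(x)+C\eps\quad\text{if }t\ge s,\qquad\qquad\omega(x)\ge\tau_s(x)-C\eps\quad\text{if }t\le s .
\]
In the periodic setting, the condition $[x\pm\rho]\subset[0,1]$ is not needed.
\end{prop}

\begin{proof}
Since $\omega$ and $\tau_s$ lie in $[0,1]$, we may assume that $\eps$ is smaller than a constant $\eps_0(K,\delta,G)$, which is chosen last. Move the origin to $x$, let $a_0$ be the best affine approximation, and put $R=h/(4\sqrt\eps)$. Then $4R\le\rho$ and $R\ge10h$.

\medskip\noindent\emph{Upper bound.} Let $a=a_0+\eps$, so that $g_s\le a\le g_s+2\eps$ on $[-4R,4R]$. For a large constant $B$ and $|y|<R$, define
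\[
\chi(y)=\eps\,(1-y^2/R^2)^{-2},\qquad v=a-s+B\chi,\qquad\eta=v/a,
\]
and set $\eta=1$ elsewhere. Differentiation gives $h|\chi'|\le C\chi^{3/2}$ and $h^2|\chi''|\le C\chi^2$. Since $a-s$ is affine and nonnegative on $[-4R,4R]$, we have $|a'|\le(a-s)/(3R)$ on $[-R,R]$.

By Lemma~\ref{lem:comp} i), only observations $y$ with $\eta(y)<1$ need to be considered. For these,
\[
\frac{h^2}{64(R-|y|)^2}\le\chi(y)<\frac sB\le\frac GB,
\]
so that $R-|y|\ge4h$ and $\chi(y)\le1$ if $B\ge1024\,G$. On $[y\pm2h]$ we then have $\chi\le C\chi(y)$ and $\eta+h|\eta'|\le Cv(y)$, with $C$ independent of $B$. Since $g\eta\le v$, inequality \eqref{eq:noise} yields
\[
\cS\eta\le K_h*v+C\Delta v(y)\qquad\text{on }[y\pm h].
\]
By Jensen's inequality, $\cN u\le K_h*u$. Convolution with $K_h$ preserves affine functions, so for both algorithms
\[
\cA\eta(y)\le v(y)+CB\chi(y)^2+C\Delta v(y)\le v(y)\{1+C_1\chi(y)\}.
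\]
Here we used $B\chi\le v$ and $\Delta\le\eps\le\chi$, and $C_1$ does not depend on $B$. As $1-\eta=(s-B\chi)/a$, we obtain at $y$
\[
(1-\eta)\cA\eta\le(s-B\chi)(1+C_1\chi)\,\eta\le s\eta\le t\eta,
\]
provided that $B\ge C_1G$. Hence $\omega(0)\le\eta(0)\le\tau_s(0)+C\eps$.

\medskip\noindent\emph{Lower bound.} We choose large constants $\lambda$, $A\ge8\lambda$ and $B$, in this order. Now let $a=a_0-\eps$, so that $g_s-2\eps\le a\le g_s$ on $[-4R,4R]$, and put $p=a-s-B\eps$. If $p(0)\le(B+2)\eps$, then $\tau_s(0)\le C\eps$ and there is nothing to prove.

Assume therefore that $p(0)>(B+2)\eps$. The function $p$ is affine and $p\ge-(B+2)\eps$ on $[-4R,4R]$, so $p>0$ on $[-2R,2R]$. On that interval $g=g_s\ge a>s$. On $[-R,R]$, each of $p$ and $a$ varies by a factor of at most $3$, and has logarithmic derivative bounded by $1/R=4\sqrt\eps/h$.

Let $\nu=\pi/(2R)$. Let $\sigma$ be the odd function equal to $\min\{\lambda,A\nu h\tan(\nu y)\}$ on $[0,R)$ and to $\lambda$ on $[R,\infty)$. Since $\nu h=2\pi\sqrt\eps$ and $A\nu h\cot(4\nu h)\ge A/8\ge\lambda$,
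\begin{equation}\label{eq:riccati}
0\le h\sigma'\le40A\eps+\sigma^2/A,\qquad|\sigma(y)|=\lambda\ \text{ for }|y|\ge R-4h .
\end{equation}
With $y^\circ$ the point of $[-R,R]$ nearest to $y$, define
\begin{equation}\label{eq:sub}
z(y)=-\frac1h\int_0^y\sigma,\qquad\eta(y)=e^{z(y)}\,\frac{p(y^\circ)}{a(y^\circ)} .
\end{equation}
As $z\le0$, we have $1-\eta(y)\ge(s+B\eps)/a(y^\circ)\ge s/G$. We claim that
\begin{equation}\label{eq:claim}
(1-\eta)\cA\eta\ge s\eta\qquad\text{at every observation }y.
\end{equation}
Given this, Lemma~\ref{lem:comp} ii) yields $\omega(0)\ge p(0)/a(0)\ge\tau_s(0)-C\eps$.

\smallskip\noindent\emph{Case $|y|\ge R-2h$.} By symmetry let $y>0$. On $[y\pm2h]$ the function $z$ is affine with slope $-\lambda/h$. Let $y'\in[y\pm h]$ be a point of the domain. The interval $[y'-h/2,y'-h/4]$ also lies in the domain, and has mass at least $\delta h/8$ by \eqref{eq:mass}. On it, $k(y',\cdot)\ge c/h$ and $\eta\ge e^{\lambda/4}\eta(y')/9$. Hence $\cS\eta(y')\ge ce^{\lambda/4}\eta(y')$. For \texttt{msl}, the mean of $k(\cdot,y)$ is at most $y$, so that $\cN\eta(y)\ge\eta(y)/9$. For both algorithms, then, $\cA\eta(y)\ge ce^{\lambda/4}\eta(y)$ with $c=c(K,\delta)$. We fix $\lambda$ so that $ce^{\lambda/4}\ge G$, and \eqref{eq:claim} follows.

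\smallskip\noindent\emph{Case $|y|<R-2h$.} On $[y\pm2h]$ write $a\eta=e^Z$, with $Z=z+\log p$, and let $m\le\lambda$ be the maximum of $|\sigma|$ there. By \eqref{eq:riccati}, the oscillation of $\sigma$ on this interval is at most $160A\eps+4m^2/A\le160A\eps+m/2$. Therefore, throughout the interval,
\[
h|Z'|\le\lambda+1,\qquad(hZ')^2\ge m^2/8-C_A\eps,\qquad h^2|Z''|\le m^2/A+C_A\eps .
\]
By symmetry of $K$, there is $c_\lambda>0$ such that $\log\int K(u)e^{qu}du\ge c_\lambda q^2$ for $|q|\le\lambda+1$. Taylor's formula gives, for $y'\in[y\pm h]$,
\begin{align*}
\log(K_h*e^Z)(y')&\ge Z(y')+c_\lambda\{hZ'(y')\}^2-\tfrac12h^2\sup|Z''|,\\
K_h*Z(y)&\ge Z(y)-\tfrac12h^2\sup|Z''| .
\end{align*}
Moreover $g\eta\ge e^Z$ and $h|\eta'|\le(\lambda+1)\eta$, so \eqref{eq:noise} gives $\cS\eta(y')\ge(1-C_\lambda\Delta)\,K_h*e^Z(y')$. For both algorithms, these bounds combine to
\[
\log\cA\eta(y)\ge Z(y)+(c_\lambda/8-1/A)\,m^2-C_2\eps,
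\]
where $C_2$ depends on $\lambda$ and $A$ but not on $B$. Fix $A\ge8/c_\lambda$, and then $B=2C_2G$. At $y$ we obtain
\[
(1-\eta)\cA\eta\ge(s+B\eps)\,e^{-C_2\eps}\,\eta\ge s\eta
\]
as soon as $C_2\eps\le1$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cons} and Corollary~\ref{cor:fdr}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Almost surely, $\Omega_n$ holds for all large $n$. Let $E=E(G,\gamma,\rho)$ be the set of $x$ such that $[x\pm2\rho]\subset[0,1]$ and, on this interval, $g$ is bounded by $G$ and oscillates by at most $\gamma$. At observations within distance $\rho$ of $E$, Proposition~\ref{prop:local} applies with an error of at most $C_G\gamma+o(1)$. Take $G$ large, then $\gamma$ small, then $\rho$ small, all rational. In this way $P(E^c)$ and $C_G\gamma$ can be made arbitrarily small, and $E$ can be made to contain any given continuity point in $(0,1)$.

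Let $s>t_\vartheta$ be rational, and suppose that $t\ge s$ along a subsequence. Along it, the upper bound of Proposition~\ref{prop:local} and the law of large numbers give $\limsup\bar\omega\le\int\tau_s\,dP=\int(g-s)_+$. By \eqref{eq:t}, this implies $s(1-\vartheta)/\vartheta\le\int(g-s)_+$, which is false for $s>t_\vartheta$. In the same way, the lower bound excludes $t\le s$ along a subsequence when $\delta/2<s<t_\vartheta$. Thus $t\to t_\vartheta$.

We now apply both bounds with $s$ close to $t_\vartheta$. Together with \eqref{eq:noise} for $\eta=1$, they give
\[
\limsup_n\ \sup_E|w-(g-t_\vartheta)_+|\le C_G\gamma .
\]
By \eqref{eq:est} and \eqref{eq:tlim}, this proves the pointwise convergence of $\hat f$. Since $0\le\hl\le1$, it also proves the statement about $\hl$. Finally $\int_0^1\hat f\le1=\int_0^1f_\vartheta$, so convergence in $\mathbb L_1$ follows from Scheff\'e's argument.
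\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Conditioning on the $p$-values shows that $\FDR$ is the expectation of
\[
T=\sum_{i\in\mathcal R}\lfdr(X_i)\big/\max(|\mathcal R|,1)\in[0,1].
\]
The set $\mathcal R$ contains every $i$ with $\hl(X_i)\le\alpha$, so $\liminf|\mathcal R|/n>0$ by Theorem~\ref{thm:cons}. Since $t_\vartheta\ge\theta$, we have $\lfdr\le\min(1,t_\vartheta/g)$, and Theorem~\ref{thm:cons} gives $\limsup T\le\alpha$ almost surely.

If $\vartheta=\theta>\alpha$, the mean of all the $\hl(X_i)$ tends to $\theta$, so that eventually $|\mathcal R|<n$. By maximality of $\mathcal R$, their mean over $\mathcal R$ is then at least $\alpha-1/|\mathcal R|$, and $T\to\alpha$. As $T$ is bounded, both conclusions pass to expectations.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:risk}}

From now on $f\in\Sigma(\beta,L)$ and we work on $\Omega_n$. The density $g$ is bounded by a constant $G\ge2$ and is H\"older of order $\beta\wedge1$, with constants depending only on $(\beta,L)$. Put
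\[
\rho_h=h^{2/(\beta+2)},\qquad b=\rho_h^\beta=h^2/\rho_h^2,\qquad r=b+\Delta,\qquad r'=r+|\hth-\theta|,\qquad\mu=h^\beta+\Delta^2 .
\]
Since $\beta\le2$, we have $h\le h^{\beta\wedge1}\le b$ and $r^2\le2\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:rate} i)]
Apply Proposition~\ref{prop:local} with $s=\theta$ and $\rho=\min\{\rho_h,d(x)\}$. Then $g_s=g$ and $\eps\le C\{r+h^2/d(x)^2\}$. Cutting $[0,1]$ into intervals of length about $h$, we get from Lemma~\ref{lem:event}
\[
\int\min(1,h^2/d^2)\,dP_n\le Ch,\qquad\int\tau\,dP_n=1-\theta+O(r).
\]
Hence $\bar\omega\le1-\theta+Cr$ if $t\ge\theta$, and $\bar\omega\ge1-\theta-Cr$ if $t\le\theta$. In both cases \eqref{eq:t} yields
\begin{equation}\label{eq:tclose}
|t-\theta|\le Cr',\qquad t\ge\delta^2/2 .
\end{equation}
If $r'$ is small, we apply the proposition again with $s=t$. Since $|g_t-g|\le Cr'$, we obtain
\begin{equation}\label{eq:omega}
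|\omega-\tau|\le C(r'+h^2/d^2)\qquad\text{at all observations}.
\end{equation}
If $r'$ is not small, \eqref{eq:omega} is trivial. For $x\in I$, it follows that
\[
w(x)=\tau(x)\,\cS1(x)+O(r')=g(x)-\theta+O(r').
\]
Now \eqref{eq:est} and \eqref{eq:tclose} give the result for $\hat f$ and for $\hl$.
\end{proof}

The lower bound needs two more lemmas, proved in Appendices~\ref{app:lin} and~\ref{app:osc}. Define
\[
e=w-(g-t),\qquad\xi=K_h*(P_n-P),\qquad\nabla\psi(x)=\psi(x-2h)-2\psi(x)+\psi(x+2h),
\]
and $\tilde K_h=h^{-1}\tilde K(\cdot/h)$. By \eqref{eq:noise}, $\|\xi\|_\infty\le C\Delta$.

\begin{lem}\label{lem:lin}
Let $J\subset(0,1)$ be a compact interval and let $c_1>0$. On $\Omega_n$, let $\omega$ solve \eqref{eq:fp} with $\delta^2/2\le t\le\min_Jg-c_1$. Then, uniformly in $x\in J$ and with $q=t/g(x)$,
\begin{align}
e(x)&=(1-q)\sum_{j\ge0}q^j\,\tilde K_h^{*j}*\xi(x)+O(\mu),\label{eq:series}\\
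(1-q)\nabla\xi(x)&=\nabla e(x)-q\,\tilde K_h*\nabla e(x)+O(\mu).\label{eq:inv0}
\end{align}
\end{lem}

\begin{lem}\label{lem:osc}
Let $J\subset(0,1)$ be a compact interval of positive length. There is $c>0$ such that, with probability tending to one, $\|\nabla\xi\|_J\ge c\Delta$ for all $h\in[n^{\delta-1},n^{-1/4}]$.
\end{lem}

Let $\cE$ denote either $\hat f-f$ or $1/\hl-1/\lfdr$. In the setting of Lemma~\ref{lem:lin}, \eqref{eq:est} shows that $\cE=\alpha_0e+\alpha_1+\alpha_2g$ for bounded scalars $\alpha_j$, with $\alpha_0\ge c$. Since $\nabla g=O(h^\beta)$, equation \eqref{eq:inv0} implies
\begin{equation}\label{eq:inv}
|\nabla\xi(x)|\le C\{|\nabla\cE(x)|+\tilde K_h*|\nabla\cE|(x)+\mu\},\qquad x\in J .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate} ii)]
Near $x_0$ we have $c|y-x_0|^\beta\le g(y)-\theta\le L|y-x_0|^\beta$. For $\beta>1$, the second inequality uses $f'(x_0)=0$.

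\medskip\noindent\emph{Step 1: $\Delta\le b$.} For a large constant $M$, put $x_1=x_0+M\rho_h$ and $s=\theta+L(M+2)^\beta b$. We show that the estimator is too small at $x_1$ or too large at $x_0$.

Suppose that $t\ge s$. On $[x_1\pm2\rho_h]$ we have $g_s=s$, so Proposition~\ref{prop:local} gives $\omega\le Cb$ at the observations of $[x_1\pm h]$. Hence $\hat f(x_1)$ and $1-\hl(x_1)$ are at most $Cb$, with $C$ independent of $M$. On the other hand, $f(x_1)$ and $1-\lfdr(x_1)$ are at least $cM^\beta b$. We fix $M$ so large that both errors exceed $b$.

Suppose now that $t<s$. Since $|g_s-g|\le s-\theta$, Proposition~\ref{prop:local} gives $\omega\ge\tau-C_Mb$ near $x_0$. There is thus a constant $M'$ such that $\omega\ge b$ at all observations $y$ with $M'\rho_h\le|y-x_0|\le M'\rho_h+2h$. For a large constant $B$, define
\[
\eta(y)=b\exp\Big\{B\Big(\frac{y-x_0}{\rho_h}-M'-2\Big)\Big\}\qquad\text{for }|y-x_0|\le M'\rho_h+2h,
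\]
and $\eta=\omega$ elsewhere. The displayed function is at most $b$, so $\eta\le\omega$ at the observations with $|y-x_0|\ge M'\rho_h$.

Let $|y-x_0|<M'\rho_h$. On $[y\pm2h]$ we have $h\eta'/\eta=B\sqrt b\le1$. Since $g\ge\theta$, inequality \eqref{eq:noise} gives
\[
\cS\eta\ge\{\theta(1+cB^2b)-Cb\}\,\eta\qquad\text{on }[y\pm h],
\]
with $c,C$ independent of $B$. Also $\cN\eta(y)=\eta(y)$, because $\log\eta$ is affine. Hence, for $B$ large,
\[
(1-\eta)\cA\eta\ge(1-b)\{\theta(1+cB^2b)-Cb\}\,\eta\ge s\eta\ge t\eta\qquad\text{at }y .
\]
Lemma~\ref{lem:comp} ii) gives $\omega\ge\eta\ge cb$ at the observations of $[x_0\pm h]$. By \eqref{eq:mass} and \eqref{eq:est},
\begin{equation}\label{eq:fill}
\hat f(x_0)-f(x_0)\ge cb,\qquad\lfdr(x_0)-\hl(x_0)\ge cb .
\end{equation}
As $r\le2b$, this settles the case $\Delta\le b$.

\medskip\noindent\emph{Step 2: $\Delta>b$.} Then $h<h_n^*\le n^{-1/4}$, and $\mu=o(\Delta)$ uniformly. Choose $c_1>0$ and a compact interval $J$ of positive length, interior to $I$, on which $g\ge\theta+3c_1$.

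If $t\ge\theta+2c_1$, take $x_1\in I$ with $g(x_1)=\theta+c_1$. Proposition~\ref{prop:local} with $s=\theta+2c_1$ gives $w(x_1)\le Cr$, so both errors at $x_1$ are bounded away from zero.

Otherwise Lemma~\ref{lem:lin} applies, in view of \eqref{eq:tclose}. Then \eqref{eq:inv} and Lemma~\ref{lem:osc} give $\|\cE\|_I\ge c\Delta\ge cr/2$. This covers $\hl$ as well, since $\hl$ and $\lfdr$ are bounded away from zero.
\end{proof}

We record a second consequence of \eqref{eq:inv}. Let $h$ be nonrandom with $nh^{2\beta+1}\to0$, let $\hth\to\theta$ in probability, and let $x$ be an interior point of $I$ with $f(x)>0$. By \eqref{eq:tclose}, inequality \eqref{eq:inv} holds at $x$ with probability tending to one. Moreover $\mu=o((nh)^{-1/2})$, and $\sqrt{nh}\,\nabla\xi(x)$ converges in law to $N(0,6g(x)\int K^2)$ by Lyapunov's theorem. Squaring \eqref{eq:inv} and integrating over the event where it holds, we get for large $n$
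\begin{equation}\label{eq:var}
\sup_{y\in I}\esp|\hat f(y)-f(y)|^2\ge c/(nh).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
We have $\esp|\hth-\theta|^2=o(r^2)$, and $\hat f\le Cn$ outside $\Omega_n$. The upper bounds thus follow from Theorem~\ref{thm:rate} i). If $h\ge h_n^*$, then $\Delta\le b$. By \eqref{eq:tclose}, $t\le\theta+Cb$ with probability tending to one. For $M$ large this is the case $t<s$ of Step~1, and \eqref{eq:fill} gives the lower bound $cb^2$ at $x_0$. If $h<h_n^*$, then $nh^{2\beta+1}\to0$ and $r^2/\log n\le4/(nh)$, so \eqref{eq:var} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}

The idea is that $t-\hth$ dominates a Dirichlet energy of $\log\omega$. This energy is large, because $\log\omega$ is very negative near a zero of $f$.

Assume first that $h\ge C_*(n\log n)^{-1/5}$. Then for large $n$,
\begin{equation}\label{eq:small}
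\Delta\le6\,C_*^{-5/2}\,h^2\log(1/h).
\end{equation}
We may work on the event $\Omega_n\cap\{|\hth-\theta|\le h\}$, on which $r'\le3h$. The periodic extension of $g$ is Lipschitz. Proposition~\ref{prop:local} in the periodic setting, with $s=t$ and $\rho=h^{2/3}$, therefore improves \eqref{eq:omega} to
\begin{equation}\label{eq:omega2}
|\omega-\tau|\le C\{h+\min(h^{2/3},h^2/d^2)\}.
\end{equation}
At the observations, put $\hat g=t/(1-\omega)=\cM w/\omega$. Since $g=\theta/(1-\tau)$, inequalities \eqref{eq:tclose} and \eqref{eq:omega2} show that $\max|\hat g-g|\to0$ and $\int(\hat g-g)^2dP_n\le Ch^2$. We shall bound
\[
U=\int\frac1g\log\frac{\hat g}g\,dP_n
\]
from both sides.

\medskip\noindent\emph{Step 1: upper bound.} For $u$ near $1$, $\log u\le1-1/u+C(u-1)^2$. Integration by parts and Lemma~\ref{lem:event} give $\int g^{-1}dP_n=1+O(\Delta)$. By \eqref{eq:t}, $\int\hat g^{-1}dP_n=(1-\bar\omega)/t=1+1/t-1/\hth$. Hence
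\begin{equation}\label{eq:Uup}
U\le\frac1\hth-\frac1t+C(h^2+\Delta).
\end{equation}

\medskip\noindent\emph{Step 2: a decomposition.} Let $z=\log\omega\le0$ and $\bar g=\cS1$. Let $Q_x$ be the probability measure $k(x,y)\,dP_n(y)/\bar g(x)$, and put
\[
\Gamma(x)=\log\int e^z\,dQ_x-\int z\,dQ_x\ge0 .
\]
Then $\log w(x)=\log\bar g(x)+\int z\,dQ_x+\Gamma(x)$. Define a measure $m$ on $[0,1]$ by $dm=g^{-1}dP_n$ for \texttt{kerfdr}, and by $dm=\cS(1/g)\,dx$ for \texttt{msl}. In both cases $\int g^{-1}\log\cM w\,dP_n=\int\log w\,dm$. Therefore
\[
U=\int\Gamma\,dm+\Big\{\int\log\bar g\,dm-\int\frac{\log g}g\,dP_n\Big\}+\int z\zeta\,dP_n,
\]
where $\zeta(y)=\int k(x,y)\,\bar g(x)^{-1}dm(x)-1/g(y)$.

The functions $g$ and $1/g$ have Lipschitz derivatives on $[0,1]$, and $k$ is symmetric with unit integral in each variable. Thus \eqref{eq:noise} gives $\cS(1/g)=1+O(\Delta)$ and
\[
|\bar g-g|+|\zeta|\le C(\Delta+h^2+h\mathbf 1_{\{d\le2h\}}).
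\]
In particular, both integrals in the braces equal $\int_0^1\log g+O(\Delta+h^2)$.

Cut $[0,1]$ into consecutive cells $I_1,\dots,I_N$ of a common length between $h/8$ and $h/4$. Let $\nu_j$ be the uniform distribution on the observations in $I_j$, and put $z_j=\int z\,d\nu_j$ and $Z_*=\max_j|z_j|$. On a cell containing a zero of $f$, \eqref{eq:omega2} gives $\omega\le Ch^{2/3}$, so that $Z_*\ge\frac12\log(1/h)$. As $z$ has constant sign, summing over the cells gives $|\int z\zeta\,dP_n|\le CZ_*(\Delta+h^2)$. Consequently
\begin{equation}\label{eq:Ulow}
U\ge\int\Gamma\,dm-CZ_*(\Delta+h^2).
\end{equation}

\medskip\noindent\emph{Step 3: the energy.} For $x\in I_j$ and $j<N$, \eqref{eq:mass} shows that $Q_x=c\nu_j+c\nu_{j+1}+(1-2c)Q'$ for some probability measure $Q'$. By concavity of the logarithm,
\[
\Gamma(x)\ge2c\Big\{\log\frac{e^{z_j}+e^{z_{j+1}}}2-\frac{z_j+z_{j+1}}2\Big\}=2c\log\cosh\frac{z_{j+1}-z_j}2 .
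\]
Also $m(I_j)\ge ch$. The function $\log\cosh$ is convex and vanishes at zero, so for any $\kappa\ge1$,
\begin{equation}\label{eq:energy}
\int\Gamma\,dm\ge c\,h\kappa\log\cosh\frac{z_i-z_j}{2\kappa}\qquad\text{whenever }|i-j|\le\kappa .
\end{equation}
On a cell meeting $I$, $|z_j|\le C$. Hence two cells satisfy $|z_i-z_j|\ge Z_*/2$, and $\kappa=8/h$ gives
\[
\int\Gamma\,dm\ge c\min(h^2Z_*^2,hZ_*)\ge cZ_*h^2\log(1/h).
\]
None of the constants so far depends on $C_*$. By \eqref{eq:small} and \eqref{eq:Ulow}, for $C_*$ large we get
\begin{equation}\label{eq:Ufinal}
U\ge\frac12\int\Gamma\,dm\ge c\,h^2\log^2(1/h).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} The terms $h^2$, $\Delta$ and $|\hth-\theta|$ are all $o_\pr\{h^2\log^2(1/h)\}$. So \eqref{eq:Uup} and \eqref{eq:Ufinal} give $t-\theta\ge cU$ with probability tending to one. On $I$ we have $e=O(h^2+\Delta)$ by \eqref{eq:series}, while
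\[
\hl=\frac t{g+e},\qquad\hat f=\frac\hth{1-\hth}\Big(\frac{g+e}t-1\Big),\qquad f=\frac\theta{1-\theta}\Big(\frac g\theta-1\Big).
\]
Both $\hl-\lfdr$ and $f-\hat f$ are therefore at least $cU$ on $I$. This proves i).

For ii), assume by symmetry that $x_0<1$, so that $f'(x_0)\ge0$. Consider the two cells containing $x_0+\sqrt h$ and $x_0+M\sqrt h$. On both, $|\omega-\tau|\le Ch$ by \eqref{eq:omega2}. If $f'(x_0)>0$, the ratio of the weights in the second cell to those in the first tends to $M$. If $f'(x_0)=0$, the weights are at most $Ch$ in the first cell and at least $(cM^2-C)h$ in the second. In either case $|z_i-z_j|\ge\log2$ for a large constant $M$. Inequality \eqref{eq:energy} with $\kappa=9M/\sqrt h$ and the first inequality of \eqref{eq:Ufinal} now give $U\ge ch^{3/2}\asymp n^{-3/10}$.

For iii), part i) covers the indices $n$ with $h\ge C_*(n\log n)^{-1/5}$. Along the others $nh^5\to0$, and \eqref{eq:var} bounds the risk below by $c/(nh)\ge cn^{-4/5}(\log n)^{1/5}$. \qed

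\subsection{Proof of Theorem~\ref{thm:clt}}

The modified iteration applies the order preserving map $T\eta=\cA\eta/(\hth+\cA\eta)$. There is a point of $(0,1)$ at which $g\ge1\ge\hth+\delta$. Centre the construction \eqref{eq:sub} there, on the domain $[0,1]$, with $s=\hth$ and $\rho=\rho_h$. Then $\eps=O(r)$ and $p(0)>(B+2)\eps$. The proof of \eqref{eq:claim} involved neither $\omega$ nor the fact that the centre is an observation. On $\Omega_n$ it thus provides a positive $\eta$ with $T\eta\ge\eta$.

The same inequality holds for $\gamma\eta$ when $0<\gamma\le1$. Choose $\gamma$ so that $\gamma\eta\le\omega^{(0)}$. Then $T^j\omega^{(0)}$ lies between the increasing sequence $T^j(\gamma\eta)$ and the decreasing sequence $T^j1$. Both converge to positive solutions of \eqref{eq:fp} with $t=\hth$, and there is only one such solution by Lemma~\ref{lem:comp}.

With probability tending to one, Lemma~\ref{lem:lin} applies near $x$, with $\hat q=\hth/g(x)$ in place of $q$. Each variable $\tilde K_h^{*j}*\xi(x)$ is centred with variance at most $C/(nh)$, uniformly in $j$. Since $\hat q\to q<1$ in probability, replacing $\hat q$ by $q$ in \eqref{eq:series} changes the series by $o_\pr((nh)^{-1/2})$. Also $\Delta^2=o((nh)^{-1/2})$. Hence
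\[
e(x)=\frac1h\int W_q\Big(\frac{x-y}h\Big)\,d(P_n-P)(y)+O_\pr(h^\beta)+o_\pr\big((nh)^{-1/2}\big).
\]
The function $W_q$ is a bounded density. By Lyapunov's theorem, $\sqrt{nh}$ times the first term converges in law to $N(0,g(x)\int W_q^2)$. All the claims follow, since $\hat f^\circ=(g-\hth+e)/(1-\hth)$ and $\hl^\circ=\hth/(g+e)$. \qed

\appendix
\section{Proofs of technical results}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

In this proof the constants may depend on the sample and on $h$. If $X_i$ and $X_j$ are consecutive observations, in either order, there is $\kappa\in(0,1)$ such that for all positive weights $p$,
\begin{equation}\label{eq:irred}
\cA p(X_i)\ge c\,p_i^{1-\kappa}p_j^\kappa .
\end{equation}
For \texttt{kerfdr} this follows from $\cA p(X_i)\ge c(p_i+p_j)$. For \texttt{msl}, bound $\cS p(x)$ below by $p_jk(x,X_j)/n$ on $[X_i\pm h/4]$ and by $p_ik(x,X_i)/n$ elsewhere, and note that $k\log k$ is integrable.

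Let $\Psi(u)=(1-\hth)u/\{\hth+(1-\hth)u\}$ and $\Pi=\{p\in(0,\infty)^n:\bar p=1\}$. For $0\le\gamma\le1$, let $F_\gamma(p)$ be the element of $\Pi$ proportional to $\Psi(\cA p)+\gamma$. In \eqref{eq:iter}, the normalised weights $p^{(j)}=\omega^{(j)}/\bar\omega^{(j)}$ satisfy $p^{(j+1)}=F_0(p^{(j)})$, and $\omega^{(j+1)}=\Psi(\cA p^{(j)})$.

For $\gamma>0$, the map $F_\gamma$ sends the compact convex set $\{p\in\Pi:\min p\ge\gamma/2\}$ continuously into itself, so it has a fixed point $p$. Since $\cA$ is bounded on $\Pi$, this point satisfies $p\ge c\cA p$. By \eqref{eq:irred}, $p_i\ge cp_j$ for consecutive observations, uniformly in $\gamma$. These fixed points therefore stay in a compact subset of $\Pi$, and a limit point $p^*$ as $\gamma\to0$ is fixed by $F_0$.

For $p\in\Pi$, let $m=\min p/p^*$, $M=\max p/p^*$ and $V(p)=M/m$. If $p\ne p^*$, then $m<1<M$. As $\Psi$ is increasing and strictly concave with $\Psi(0)=0$,
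\[
m\Psi(\cA p^*)<\Psi(m\cA p^*)\le\Psi(\cA p)\le\Psi(M\cA p^*)<M\Psi(\cA p^*).
\]
Thus $V(F_0(p))<V(p)$. The function $V$ is continuous and has compact sublevel sets in $\Pi$. Any limit point $p$ of an orbit satisfies $V(F_0(p))=V(p)$, and hence equals $p^*$. \qed

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}

Let $\Omega_n$ be the event that, for all intervals $J$,
\[
|P_n(J)-P(J)|\le C_0\Big\{\Big(\frac{P(J)\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}.
\]
Apply Bernstein's inequality to the at most $(n+1)^2$ intervals whose endpoints are quantiles of $P$ of orders $j/n$, and bracket any other interval between two of these. This gives $\pr(\Omega_n)\ge1-n^{-4}$ for a universal $C_0$. The bounds on intervals follow, because $g\ge\delta$ and $nh\ge n^\delta$.

If $\psi$ vanishes outside $[x\pm h]$, integration by parts bounds $|\int\psi\,d(P_n-P)|$ by $C_Gh\Delta$ times the total variation of $\psi$. For $\psi=K_h(x-\cdot)\eta$ or $\psi=hK_h'(x-\cdot)\eta$, that variation is at most $Ch^{-1}\sup(|\eta|+h|\eta'|)$. \qed

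\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

All estimates below hold on a fixed neighbourhood of $J$ on which $g\ge t+c_1/2$. There $g_t=g$, so Proposition~\ref{prop:local} with $s=t$ and $\rho=\rho_h$ gives $\omega=\tau_t+O(r)$ at the observations. Since $\tau_t$ and $g$ oscillate by $O(r)$ on intervals of length $2h$, Lemma~\ref{lem:event} yields
\[
e=O(r),\qquad hw'(y)=\tau_t(y)\int hK_h'(y-u)\,dP_n(u)+O(r)=O(r).
\]
In particular $w\ge c$. It follows that $\cN w=K_h*w+O(r^2)$ and $h(\cN w)'=O(r)$.

Put $\tilde e=e$ for \texttt{kerfdr} and $\tilde e=K_h*e$ for \texttt{msl}. Since $K_h*g=g+O(h^\beta)$ and $r^2\le2\mu$, we have $t+\cM w=g+\tilde e+O(\mu)$. Extend $\omega$ beyond the observations by the formula $\omega=1-t/(t+\cM w)$. Then $h\omega'=O(r)$ and
\[
g\omega=g-t+(t/g)\,\tilde e+O(\mu).
\]
Now write
\[
w(y)=K_h*(g\omega)(y)+\tau_t(y)\xi(y)+\int K_h(y-u)\{\omega(u)-\tau_t(y)\}\,d(P_n-P)(u).
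\]
By \eqref{eq:noise}, the last term is $O(\Delta r)=O(\mu)$. On $[y\pm h]$, the function $t/g$ differs from $q=t/g(x)$ by at most $Cr(1+|y-x|/h)$. We obtain
\[
e(y)=(1-q)\,\xi(y)+q\,\tilde K_h*e(y)+O\{\mu(1+|y-x|/h)\}.
\]
Taking the second difference at $y=x$ gives \eqref{eq:inv0}.

To get \eqref{eq:series}, substitute this identity into itself $N=\lfloor c/h\rfloor$ times, with $c$ so small that all points stay in the neighbourhood. Since $q$ is bounded away from one, the remainders add up to $O\{\mu\sum_j(1+2j)q^j\}=O(\mu)$. The final term and the tail of the series are $O(q^N)=O(h^\beta)$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}\label{app:osc}

We have $h\nabla\xi(x)=\int V\{(x-y)/h\}\,d(P_n-P)(y)$, where $V(u)=K(u-2)-2K(u)+K(u+2)$ is supported in $[-3,3]$ and $\int V^2=6\int K^2$. For a fixed $h$, choose at least $cn^{1/4}$ points $x_j\in J$ at mutual distances greater than $6h$.

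Replace $nP_n$ by a Poisson process with intensity $ng$. The variables $nh\nabla\xi(x_j)$ become independent centred compound Poisson variables, with bounded jumps and variances of order $nh\ge n^\delta$. By the Berry--Esseen inequality, each exceeds $(\delta\log n/4)^{1/2}$ standard deviations with probability at least
\[
n^{-\delta/8+o(1)}-Cn^{-\delta/2}\ge n^{-1/8}.
\]
The probability that none does is at most $\exp(-cn^{1/8})$. Conditioning the process to have exactly $n$ points multiplies this bound by at most $C\sqrt n$.

A union bound now gives the claim on a grid of bandwidths of mesh $n^{-3}$. As a function of $h$, $\nabla\xi(x)$ is Lipschitz with constant $Cn^2$. It therefore changes by $O(1/n)=o(\Delta)$ between grid points. \qed

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B 57}, 289--300.

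\bibitem[Berestycki et~al.(2016)]{BCV}
Berestycki, H., J. Coville, and H.-H. Vo (2016). Persistence criteria for populations with non-local dispersion. \emph{J. Math. Biol. 72}, 1693--1745.

\bibitem[Brasseur(2019)]{Brasseur}
Brasseur, J. (2019). On the role of the range of dispersal in a nonlocal Fisher-KPP equation: an asymptotic analysis. arXiv:1911.13138.

\bibitem[Chagny et~al.(2020)]{Chagny}
Chagny, G., A. Channarond, V. H. Hoang, and A. Roche (2020). Adaptive nonparametric estimation of a component density in a two-class mixture model. arXiv:2007.15518.

\bibitem[Du Roy de Chaumaray et~al.(2025)]{DuRoy}
Du Roy de Chaumaray, M., M. Levine, and M. Marbac (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

\bibitem[Efron et~al.(2001)]{Efron}
Efron, B., R. Tibshirani, J. D. Storey, and V. Tusher (2001). Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc. 96}, 1151--1160.

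\bibitem[Eggermont(1999)]{Egg}
Eggermont, P. P. B. (1999). Nonlinear smoothing and the EM algorithm for positive integral equations of the first kind. \emph{Appl. Math. Optim. 39}, 75--91.

\bibitem[Guedj et~al.(2009)]{Guedj}
Guedj, M., S. Robin, A. Celisse, and G. Nuel (2009). Kerfdr: a semi-parametric kernel-based approach to local false discovery rate estimation. \emph{BMC Bioinformatics 10}, 84.

\bibitem[Keller(1957)]{Keller}
Keller, J. B. (1957). On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math. 10}, 503--510.

\bibitem[Levine et~al.(2011)]{Levine}
Levine, M., D. R. Hunter, and D. Chauveau (2011). Maximum smoothed likelihood for multivariate mixtures. \emph{Biometrika 98}, 403--416.

\bibitem[Nguyen and Matias(2014)]{NM}
Nguyen, V. H. and C. Matias (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. \emph{ESAIM Probab. Stat. 18}, 584--612. arXiv:1210.1547.

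\bibitem[Osserman(1957)]{Osserman}
Osserman, R. (1957). On the inequality $\Delta u\ge f(u)$. \emph{Pacific J. Math. 7}, 1641--1647.

\bibitem[Robin et~al.(2007)]{Robin}
Robin, S., A. Bar-Hen, J.-J. Daudin, and L. Pierre (2007). A semi-parametric approach for mixture models: application to local false discovery rate estimation. \emph{Comput. Statist. Data Anal. 51}, 5483--5493.

\bibitem[Shen et~al.(2018)]{Shen}
Shen, Z., M. Levine, and Z. Shang (2018). An MM algorithm for estimation of a two component semiparametric density mixture with a known component. \emph{Electron. J. Stat. 12}(1). doi:10.1214/18-EJS1417.

\bibitem[Silverman(1984)]{Silverman}
Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist. 12}, 898--916.

\bibitem[Storey(2002)]{Storey}
Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. Ser. B 64}, 479--498.

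\bibitem[Sun and Cai(2007)]{SunCai}
Sun, W. and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc. 102}, 901--912.

\bibitem[Yu et~al.(2019)]{Yu}
Yu, T., P. Li, and J. Qin (2019). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. \emph{Electron. J. Stat. 13}, 4035--4078.

\end{thebibliography}

\end{document}
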